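\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Local Convergence of Stochastic Scaled-Gradient Descent\\ from One Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Jordan showed that stochastic scaled-gradient descent on the sphere, started near a nondegenerate minimizer and driven by sub-Weibull noise, attains the rate $\sqrt{1/T}$ up to logarithmic factors. We give a short, self-contained proof of their local convergence theorem, with their step sizes, burn-in time and constants. The proof is one induction on the exponential moment of a smoothed distance to the minimizer. It needs no linearized or coupled process, no division into rounds and no martingale concentration inequality. It also gives a sharper bound, whose dependence on the confidence level is sub-Gaussian for every Weibull exponent. We state explicitly a localization condition that the original proof uses tacitly, and we show that the theorem is false if this condition is dropped.
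\end{abstract}

\section{Introduction}

Several problems of online multivariate analysis take the form
\[
\min_v F(v),\qquad\text{subject to } v\in\cS^{d-1},
\]
where a few samples do not supply an unbiased estimate of $\nabla F$. What they supply is a random vector $\Gamma(v;\zeta)$ satisfying
\begin{equation}\label{eq:mean}
\E\,\Gamma(v;\zeta)=D(v)\nabla F(v)
\end{equation}
for a positive scalar $D(v)$. The \emph{stochastic scaled-gradient descent} (SSGD) algorithm of \citet{LJ} steps along this vector and renormalizes:
\begin{equation}\label{eq:ssgd}
v_t=\Pi\big[v_{t-1}-\eta\,\Gamma(v_{t-1};\zeta_t)\big].
\end{equation}
The guiding example is the generalized eigenvector problem, $F(v)=-v^\top Av/v^\top Bv$, which includes canonical correlation analysis. If $\widetilde A,\widetilde B$ are independent unbiased samples of $A,B$, then $\Gamma=(v^\top\widetilde Av)\widetilde Bv-(v^\top\widetilde Bv)\widetilde Av$ satisfies \eqref{eq:mean} with $D(v)=(v^\top Bv)^2/2$.

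The central result on SSGD is the local convergence theorem \citep[Theorem~3.1]{LJ}. It yields the finite-sample rate announced in the abstract of that paper, and the results there on averaging and on global convergence are built on it.\footnote{Numbering refers to the arXiv version. Its Theorem~4.3, also called a main theorem there, runs the local theorem after a saddle-escape phase, whose estimates are adapted from \citet{Ge} with proofs omitted. We make no claim about that phase.} The original proof linearizes \eqref{eq:ssgd} in the tangent space at the minimizer and couples the result to a truncated process. It then unrolls a matrix recursion, applies a vector adaptation of a large-deviation inequality for sub-Weibull martingales, and restarts the argument over logarithmically many rounds. This takes eight lemmas and an appendix on Orlicz norms.

This note makes three contributions. First, we prove the theorem from a single scalar inequality. For $U(v)=\sqrt{1+\theta^2\|v-v^*\|^2}$ and suitable $\theta,\gamma,M$, one step $v\mapsto v^+$ near the minimizer $v^*$ satisfies
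\[
\E\big[e^{U(v^+)}\one_{\|\Gamma\|\le M}\big]\le \exp\big((1-\gamma)U(v)+3\gamma\log\epsilon^{-1}\big).
\]
This follows from two moments of $\Gamma$, and the inequalities of Jensen and Markov finish the proof. Second, the same argument lowers the factor $\log^{1/2+1/\alpha}\epsilon^{-1}$ in the error bound to $\log^{1/2}\epsilon^{-1}$, where $\alpha$ is the Weibull exponent. Third, we repair an omission in the statement: the region where $F$ is assumed smooth must be large enough to hold the fluctuations of the iterates (Remark~\ref{rem:margin}).

\subsection{Related Literature}

We know of no proof of the theorem other than that of \citet{LJ}, but our devices all have precedents. Turning a drift condition into an exponential moment bound is the method of \citet{Hajek}. \citet{Law} apply it to stochastic approximation with non-vanishing drift and sub-exponential noise. Recursions for the moment generating function of the error were used by \citet{BDF} for online principal component analysis, and by \citet{Harvey} and \citet{Cutler} for convex problems with bounded or sub-Gaussian noise. Lyapunov functions of the form $\exp(c\sqrt{1+\|x\|^2})$ are familiar from the study of Langevin algorithms \citep{DM}. Truncating inside an exponential moment goes back at least to \citet{FN}. Localizing by nested good events is also standard \citep{BDF,Ge}; see \citet{Chou} for a general treatment by stopping times.

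Two recent papers are close in aim. \citet{Pham} obtain time-uniform bounds from a scalar recursion that covers Oja's algorithm. They use step sizes of order $1/t$ and bounded or sub-Gaussian coefficients, and they stitch together maximal inequalities over successive intervals. \citet{Chandak} gives an elementary analysis of globally contractive iterations whose noise is almost surely bounded in terms of the iterate, by means of auxiliary iterates and the Azuma--Hoeffding inequality. As here, a sub-Gaussian tail is obtained by letting the step size depend on the confidence level. Neither result covers sub-Weibull noise with $\alpha=1/2$, the case arising in canonical correlation analysis. The argument below needs neither stitching nor auxiliary iterates, and it invokes no result from these works.

\subsection{Organization}

The assumptions are recalled in \S\ref{sec:setting}. In \S\ref{sec:local} we state the theorem and deduce it from a stronger proposition, which is proved in \S\ref{sec:proofs}. We conclude in \S\ref{sec:summary}. Appendix~\ref{sec:example} contains the counterexample, which plays no part in the proof.

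\subsection{Notation}

The Euclidean norm and the operator norm are both written $\|\cdot\|$, and $\cS^{d-1}$ is the unit sphere of $\mathbb{R}^d$, $d\ge2$. We set $\Pi[x]=x/\|x\|$, with $\Pi[0]$ an arbitrary unit vector. The indicator of an event $A$ is $\one_A$.

\section{Settings and Assumptions}\label{sec:setting}

The samples $\zeta_1,\zeta_2,\dots$ are independent copies of $\zeta$, and $v_0\in\cS^{d-1}$ is fixed. Let $v^*$ be a local minimizer of $F$ on the sphere, so that $\nabla F(v^*)=mv^*$ for a Lagrange multiplier $m$. The manifold Hessian $H=\nabla^2F(v^*)-mI$ is assumed to satisfy, for some $\mu>0$,
\[
q^\top Hq\ge\mu\|q\|^2\qquad\text{whenever } q\perp v^*.
\]
The next two assumptions are those of \citet{LJ}.

\begin{assumption}[Smoothness]\label{ass:smooth}
For some $\delta\in(0,1]$, the maps $D$, $F$, $\nabla F$, $\nabla^2F$ are Lipschitz on the convex set $\{v:\|v\|\le1,\ \|v-v^*\|\le\delta\}$, with respective constants $L_D,L_F,L_K,L_Q>0$.
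\end{assumption}

\begin{assumption}[Sub-Weibull Tail]\label{ass:tail}
There are $\alpha\in(0,2]$ and $\cV>0$ such that $\E\exp(\|\Gamma(v;\zeta)\|^\alpha/\cV^\alpha)\le2$ at every $v\in\cS^{d-1}$.
\end{assumption}

\section{Local Convergence Analysis}\label{sec:local}

We keep the constants of \citet{LJ}, namely $D=D(v^*)$ and
\begin{gather*}
\rho=D\Big(2L_Q+\frac52L_F+\frac92L_K\Big)+L_D(L_K+2L_F),\\
G_\alpha=\log_2^{1/\alpha}(1+e^{1/\alpha})\Big(1+\log_2^{1/\alpha}(1+e^{1/\alpha})\Big).
\end{gather*}
For $\eta>0$ and $\epsilon\in(0,1)$, abbreviate
\[
\lambda=D\mu,\qquad \sigma=G_\alpha\cV,\qquad \ell=\log\epsilon^{-1},\qquad
s=\sigma\,\ell^{\frac12+\frac1\alpha}\sqrt{\eta/\lambda},\qquad R=\|v_0-v^*\|+10s.
\]
In this notation their burn-in time, defined for $\eta<1/\lambda$, is the product of
\[
K_{\eta,\epsilon}=\Big\lceil\log_2\frac{G_\alpha\lambda}{2^5\rho s}\Big\rceil+1
\qquad\text{and}\qquad
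T_\eta^*=\Big\lceil\frac{2\log2}{-\log(1-\eta\lambda)}\Big\rceil .
\]

\begin{theorem}[Local Convergence]\label{thm:main}
Let Assumption~\ref{ass:smooth} hold with $\delta\ge R$, let Assumption~\ref{ass:tail} hold, and suppose that
\begin{equation}\label{eq:hyp}
\|v_0-v^*\|\le\frac{D\mu}{2^5\rho},\qquad
\eta\le\min\Big\{\frac{D^3\mu^3}{2^{24}G_\alpha^2\cV^2\rho^2}\,\ell^{-\frac{\alpha+2}{\alpha}},\ \frac1{D\mu}\Big\}.
\end{equation}
Fix $T\ge K_{\eta,\epsilon}T_\eta^*$. With probability at least
$1-\big(14+8(3/\alpha)^{2/\alpha}\ell^{-\frac{\alpha+2}{\alpha}}\big)T\epsilon$,
\[
\|v_t-v^*\|\le 2^{17/2}s=\frac{2^{17/2}G_\alpha\cV}{\sqrt{D\mu}}\log^{\frac{\alpha+2}{2\alpha}}\epsilon^{-1}\cdot\eta^{1/2}
\qquad\text{for all } t\in[K_{\eta,\epsilon}T_\eta^*,\,T].
\]
\end{theorem}

The first bound on $\eta$ says exactly that $s\le2^{-12}\lambda/\rho$. Hence \eqref{eq:hyp} implies
\begin{equation}\label{eq:R}
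R\le\frac{\lambda}{16\rho}.
\end{equation}

\begin{remark}[The smoothness radius]\label{rem:margin}
The printed statement asks only for $\delta\ge\|v_0-v^*\|$. Read literally it is false, because one step can carry the iterate to where nothing is assumed about the shape of $F$; see Appendix~\ref{sec:example}. The original proof needs more than our condition $\delta\ge R$. The proof of Lemma~7.8 of \citet{LJ} uses the Lipschitz bounds at all iterates within distance
\[
\bar r=2\max\{\|\Delta_0\|,\,2^7s\},\qquad \Delta_0=(I-v^*v^{*\top})(v_0-v^*),
\]
of $v^*$, and so it presupposes $\delta\ge\bar r$. Since $\|v_0-v^*\|\le\sqrt2\|\Delta_0\|$, we have $R\le(2^{-1/2}+10/256)\bar r<\bar r$. Moreover $\mu\le L_K+L_F$, so \eqref{eq:R} gives $R\le1/40$. Our condition is therefore automatic whenever $\delta\ge D\mu/(16\rho)$, and in particular whenever $\delta\ge1/40$.
\end{remark}

We obtain the theorem from a bound that holds at all times.

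\begin{proposition}\label{prop:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:tail} hold, let $\epsilon\le1/e$, and suppose $R\le\min\{\delta,\lambda/(3\rho)\}$. Then $\eta\lambda\le1/40$ and $R\le3\sigma/(2\lambda)$. For each integer $T\ge1$, with probability at least $1-3T\epsilon$,
\begin{equation}\label{eq:envelope}
\|v_t-v^*\|\le\Big(1-\frac23\eta\lambda\Big)^t\|v_0-v^*\|+10\,\sigma\sqrt{\frac{\eta\ell}{\lambda}}
\qquad\text{for all } 0\le t\le T.
\end{equation}
\end{proposition}

The proposition is proved in \S\ref{sec:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $s\le2^{-12}\lambda/\rho$, we have $K_{\eta,\epsilon}\ge1$ and so $T\ge1$. If $\epsilon>1/e$, the probability bound is negative and there is nothing to prove. Otherwise Proposition~\ref{prop:main} applies, by \eqref{eq:R}. As $\eta\lambda\le3/4$, we have $(1-\frac23\eta\lambda)^2\le1-\eta\lambda$, whence $(1-\frac23\eta\lambda)^{T_\eta^*}\le1/2$. For $t\ge K_{\eta,\epsilon}T_\eta^*$, the right side of \eqref{eq:envelope} is thus at most
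\[
2^{-K_{\eta,\epsilon}}\frac{\lambda}{2^5\rho}+10s\le 11s\le2^{17/2}s.\qedhere
\]
\end{proof}

Tuning the step size to the number of samples gives the $\sqrt{1/T}$ rate.

\begin{corollary}[Finite-Sample]
Let $T\ge3$, and let the hypotheses of Proposition~\ref{prop:main} hold for $\eta=\log T/(D\mu T)$. With probability at least $1-3T\epsilon$,
\[
\|v_T-v^*\|\le\frac{12\,G_\alpha\cV}{D\mu}\sqrt{\frac{\log\epsilon^{-1}\,\log T}{T}} .
\]
\end{corollary}

\begin{proof}
At $t=T$, the first term in \eqref{eq:envelope} is at most $T^{-2/3}R\le\frac{3\sigma}{2\lambda}T^{-1/2}$, and the second equals $\frac{10\sigma}{\lambda}\sqrt{\ell\log T/T}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

Throughout this section the hypotheses of Proposition~\ref{prop:main} are in force. In particular $\ell\ge1$ and $R\le1$.

\subsection{One-Step Estimates}

Assumption~\ref{ass:tail} enters only through two facts. With $\Gamma=\Gamma(v;\zeta)$ and $M=\sigma\ell^{1/\alpha}$,
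\begin{equation}\label{eq:noise}
\PP(\|\Gamma\|>M)\le2\epsilon,\qquad \E\|\Gamma\|^2\le\sigma^2 .
\end{equation}
To check them, note that $\log_2(1+e^{1/\alpha})\ge\max\{1,1/\alpha\}$, so $G_\alpha\ge2\max\{1,\alpha^{-1/\alpha}\}$. Thus $\sigma\ge\cV$, and the first fact is Markov's inequality. For the second, take $x=\|\Gamma\|^\alpha/\cV^\alpha$ and $k=2/\alpha$ in $x^k\le(k/e)^ke^x$. This gives $\E\|\Gamma\|^2\le2\alpha^{-2/\alpha}\cV^2\le\sigma^2$.

Now fix a unit vector $v$ with $r:=\|v-v^*\|\le R$, and let $v^+=\Pi[v-\eta\Gamma]$. Put $w=v-v^*$, and let $p$ and $q$ be the orthogonal projections of $w$ onto $v^\perp$ and $(v^*)^\perp$. Since $v^\top w=-v^{*\top}w=r^2/2$,
\begin{equation}\label{eq:pq}
w=p+\frac{r^2}2v=q-\frac{r^2}2v^*,\qquad \|p\|^2=\|q\|^2=r^2-\frac{r^4}4 .
\end{equation}
The first lemma says that the mean step points toward $v^*$.

\begin{lemma}\label{lem:drift}
We have $p^\top\E\Gamma\ge\frac23\lambda r^2$.
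\end{lemma}

\begin{proof}
Let $\phi(x)=\nabla F(x)-mx$ and $L=L_K+L_F$. As $|m|\le L_F$, the map $\phi$ is $L$-Lipschitz on the set in Assumption~\ref{ass:smooth}. It vanishes at $v^*$, where its Jacobian is $H$. Hence
\[
\mu\le\|H\|\le L,\qquad \|\phi(v)\|\le Lr,\qquad \|\phi(v)-Hw\|\le L_Qr^2/2 .
\]
Because $p\perp v$ and $|D(v)-D|\le L_Dr$,
\[
p^\top\E\Gamma=D(v)\,p^\top\phi(v)\ge D\,p^\top Hw-(DL_Q/2+L_DL)\,r^3 .
\]
By \eqref{eq:pq}, $\|p-q\|\le r^2$ and $\|w-q\|=r^2/2$, so
\[
p^\top Hw=q^\top Hq+(p-q)^\top Hw+q^\top H(w-q)
\ge\mu\Big(r^2-\frac{r^4}4\Big)-\frac32Lr^3\ge\mu r^2-2Lr^3 .
\]
Since $D(L_Q/2+2L)+L_DL\le\rho$, we get $p^\top\E\Gamma\ge\lambda r^2-\rho r^3$. Finally, $\rho r\le\lambda/3$.
\end{proof}

The lemma also shows that the step size is small. Applied at a unit vector with $r=R$, it gives $\frac23\lambda R^2\le R\sigma$, by \eqref{eq:noise}. Therefore
\begin{equation}\label{eq:small}
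10s\le R\le\frac{3\sigma}{2\lambda},\qquad\text{and so}\qquad
\ell^{\frac12+\frac1\alpha}\sqrt{\eta\lambda}\le\frac3{20}.
\end{equation}
This proves the two deterministic claims of Proposition~\ref{prop:main}. The second lemma handles the normalization, for steps of any length.

\begin{lemma}\label{lem:step}
With $z=\eta\Gamma$, we have $\|v^+-v\|\le2\|z\|$ and $\|v^+-v^*\|^2\le r^2-2p^\top z+8\|z\|^2$.
\end{lemma}

\begin{proof}
Write $v-z=nv^+$, where $n=\|v-z\|$ satisfies $|1-n|\le\|z\|$. Then $h:=v^+-v=(1-n)v^+-z$ has norm at most $2\|z\|$. We have $v^\top h\le0$, and $|p^\top v^+|=|p^\top h|\le2\|z\|$ because $\|p\|\le1$. So by \eqref{eq:pq},
\[
w^\top h\le p^\top h=(1-n)\,p^\top v^+-p^\top z\le2\|z\|^2-p^\top z .
\]
Substitute this into $\|v^+-v^*\|^2=r^2+2w^\top h+\|h\|^2$.
\end{proof}

Let $\gamma=\frac23\eta\lambda\in(0,1)$, and define $\theta>0$ and the smoothed distance $U$ by
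\[
(2\theta\eta\sigma)^2=\gamma\ell,\qquad U(x)=\sqrt{1+\theta^2\|x-v^*\|^2}.
\]
Like the distance, $U$ is Lipschitz, so its increments are controlled by the step. It is also bounded away from zero, so it inherits the drift of its square.

\begin{lemma}\label{lem:exp}
We have $\E\big[e^{U(v^+)}\one_{\|\Gamma\|\le M}\big]\le\exp\big((1-\gamma)U(v)+3\gamma\ell\big)$.
\end{lemma}

\begin{proof}
Write $U=U(v)$ and $Y=U(v^+)-U$. Lemmas~\ref{lem:drift} and~\ref{lem:step} and \eqref{eq:noise} give
\[
2U\,\E Y\le\E\,U(v^+)^2-U^2\le\theta^2(-2\gamma r^2+8\eta^2\sigma^2)=-2\gamma(U^2-1)+2\gamma\ell .
\]
As $U\ge1$ and $\ell\ge1$, it follows that $\E Y\le-\gamma U+2\gamma\ell$.

The function $U(\cdot)$ is $\theta$-Lipschitz, so Lemma~\ref{lem:step} gives $|Y|\le2\theta\eta\|\Gamma\|=\sqrt{\gamma\ell}\,\|\Gamma\|/\sigma$. Hence $\E Y^2\le\gamma\ell$. On the event $\|\Gamma\|\le M$ we also have $Y\le\sqrt{\gamma\ell}\,\ell^{1/\alpha}\le1$, by \eqref{eq:small}.

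The polynomial $1+y+y^2$ is at least $e^y$ for $y\le1$, and it is positive for all real $y$. Therefore $e^Y\one_{\|\Gamma\|\le M}\le1+Y+Y^2$ holds everywhere, and
\[
\E\big[e^Y\one_{\|\Gamma\|\le M}\big]\le1-\gamma U+3\gamma\ell\le e^{-\gamma U+3\gamma\ell}.
\]
Multiply by $e^U$.
\end{proof}

The moments used here are those of the untruncated increment $Y$, so the truncation leaves no bias to estimate.

\subsection{Proof of Proposition~\ref{prop:main}}

It remains to prove \eqref{eq:envelope}. Let
\[
U_t=U(v_t),\qquad u_t=(1-\gamma)^t\,\theta\|v_0-v^*\|+3\ell,
\]
so that $U_0\le u_0$ and $u_{t+1}=(1-\gamma)u_t+3\gamma\ell$. Starting from the sure event $B_0$, define decreasing events
\[
A_t=B_t\cap\{U_t\le u_t+\ell\},\qquad B_{t+1}=A_t\cap\{\|\Gamma(v_t;\zeta_{t+1})\|\le M\}.
\]
The event $A_t$ is determined by $\zeta_1,\dots,\zeta_t$, and $A_0$ is sure. On $A_t$,
\[
\|v_t-v^*\|\le\frac{u_t+\ell}{\theta}=(1-\gamma)^t\|v_0-v^*\|+4\sqrt6\,\sigma\sqrt{\frac{\eta\ell}{\lambda}}\le R,
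\]
because $4\sqrt6<10$. Thus \eqref{eq:envelope} holds on $A_T$, and Lemma~\ref{lem:exp} applies at $v=v_t$ on $A_t$.

We claim that
\begin{equation}\label{eq:induction}
\E\big[e^{U_t}\one_{B_t}\big]\le e^{u_t}\qquad\text{for all } t\ge0 .
\end{equation}
This holds at $t=0$. Suppose it holds at $t$. Condition on $\zeta_1,\dots,\zeta_t$ and apply Lemma~\ref{lem:exp}. Then use $A_t\subseteq B_t$ and Jensen's inequality for the concave map $x\mapsto x^{1-\gamma}$:
\[
\E\big[e^{U_{t+1}}\one_{B_{t+1}}\big]
\le e^{3\gamma\ell}\,\E\big[(e^{U_t}\one_{A_t})^{1-\gamma}\big]
\le e^{3\gamma\ell+(1-\gamma)u_t}=e^{u_{t+1}} .
\]
This proves the claim.

By \eqref{eq:induction} and Markov's inequality, $\PP(B_t\setminus A_t)\le e^{-\ell}=\epsilon$. By \eqref{eq:noise}, $\PP(A_{t-1}\setminus B_t)\le2\epsilon$. Summing over $t=1,\dots,T$ gives $\PP(A_T)\ge1-3T\epsilon$. \qed

\section{Summary}\label{sec:summary}

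The local convergence of SSGD follows from a mean-square estimate for one step and an induction on one exponential moment. That induction shows simultaneously that the iterates stay in the smooth region, forget their starting point at a geometric rate, and concentrate at scale $\sqrt{\eta\log\epsilon^{-1}}$. The Weibull exponent affects the constant $G_\alpha$ and the admissible step sizes, but not the power of the logarithm in the error. The sphere is used only in Lemmas~\ref{lem:drift} and~\ref{lem:step} and in \eqref{eq:small}, so these are the estimates to re-establish on another manifold.

\appendix

\section{Necessity of a Condition on the Smoothness Radius}\label{sec:example}

We show that Theorem~\ref{thm:main} fails if $\delta\ge R$ is weakened to $\delta\ge\|v_0-v^*\|$. Let $d=2$, write $v=(x,y)$, and take $v_0=v^*=(1,0)$, $\eta\in(0,1)$ and $\delta=\eta/4$. Choose a smooth even function $f$ with $|f'|\le2$ such that
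\[
f(y)=y^2/2\quad\text{for }|y|\le\delta,\qquad f'(y)=-2\quad\text{for }y\ge2\delta .
\]
Set $F(v)=f(y)$, $D(v)\equiv1$ and $\Gamma(v;\zeta)=(0,f'(y)+\zeta)$, where $\zeta$ is a uniform random sign. The assumptions of \S\ref{sec:setting} hold with $\mu=L_D=L_F=L_K=L_Q=1$, $\alpha=2$ and $\cV=4$. None of these constants depends on $\eta$.

Every iterate has $x_t>0$, and $|y_1|/x_1=\eta$. If $|y_t|/x_t\ge\eta$, then $|y_t|\ge\eta/\sqrt{1+\eta^2}\ge2\delta$. Before normalization, the next step then leaves $x_t$ unchanged and increases $|y_t|$ by at least $\eta$. By induction, $|y_t|/x_t\ge t\eta$. Hence $\|v_t-v^*\|\ge|y_t|\ge1/\sqrt2$ for all $t\ge1/\eta$, on every sample path.

Now take $\epsilon=\eta^3$ and $T=\lceil\eta^{-2}\rceil$, and let $\eta\to0$. Eventually \eqref{eq:hyp} holds and $T\ge K_{\eta,\epsilon}T_\eta^*$, since $K_{\eta,\epsilon}T_\eta^*=O(\eta^{-1}\log\eta^{-1})$. Also $T\epsilon\to0$ and $s\to0$. The weakened statement would thus give $\|v_T-v^*\|\to0$ in probability, a contradiction.

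\end{document}
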